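# Near or Far? The Context and Sample Complexity of Masked Prediction without Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Next-token prediction needs only a short memory. If the past and the future share $K$ bits, a window of length $K/\varepsilon$ comes within $\varepsilon$ of the Bayes loss, however slowly the data mix. For masked prediction at a prescribed mask ratio, comparable guarantees have required mixing assumptions. We remove these assumptions and determine the worst-case cost, for data on a $d$-dimensional grid whose regions share at most $K$ bits with their surroundings per boundary edge.

For sequences, the required context radius is $\Theta((K/\varepsilon)^2)$. For images it is $\exp\Theta((K/\varepsilon)^{4/3})$. In three or more dimensions no bounded radius suffices. The same trichotomy holds for the minimax sample complexity of unrestricted learners, which is exponential, doubly exponential and infinite, respectively. In contrast, radius $O(K/\varepsilon)$ suffices in every dimension when the loss is averaged over the mask ratio. As applications, we obtain local predictors for all hidden Markov models and all Markov random fields on the square grid, and local Gaussian denoisers for binary images at every noise level.

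## 1 Introduction

Generative pretraining asks a model to predict some tokens from others. Autoregressive models condition on a prefix. Masked models condition on a random subset, whose density is either fixed (Devlin et al., 2019; He et al., 2022) or itself random (Ghazvininejad et al., 2019; Austin et al., 2021). In each case, one would like to know how far from the target a predictor must look and how much data it needs.

For next-token prediction, Sharan et al. (2018) gave an answer that needs no mixing. A window of length $r$ has average excess loss at most $K/r$, where $K$ is the mutual information between past and future. For masked prediction, window bounds are known under exponential conditional mixing (Sheriff, 2026). Without mixing, local estimators on amenable graphs are known to be asymptotically optimal at *almost every* density of revealed labels (El Alaoui & Montanari, 2021). These results leave a basic question open:

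> *Does bounded mutual information make masked prediction local and learnable at every given mask ratio, and at what cost?*

We answer this question in every dimension. Table 1 gives the result.

**Table 1.** Worst-case radius $r^\star$ and minimax sample size $m^\star$ for excess loss $\varepsilon$ per token, on binary grids of unbounded size. Here $\kappa=K/\varepsilon$.

| Objective | Dimension | Context radius | Sample size |
|---|---|---|---|
| Autoregressive, or uniformly random ratio | any $d$ | $O(\kappa)$ | $\exp O(\kappa^d)$ |
| Fixed ratio | $d=1$ | $\Theta(\kappa^2)$ | $\exp\Theta(\kappa^2)$ |
| Fixed ratio | $d=2$ | $\exp\Theta(\kappa^{4/3})$ | $\exp\exp\Theta(\kappa^{4/3})$ |
| Fixed ratio | $d\ge3$ | $\infty$ | $\infty$ |

The first row follows from the chain rule and serves as a baseline. The other rows reflect a competition between two quantities. A cube of side $L$ shares $O(KL^{d-1})$ bits with the outside, while its number of visible tokens fluctuates by about $L^{d/2}$. If distant context is worth $\varepsilon$ bits per token, these fluctuations change the information that visible tokens carry about the outside by about $\varepsilon L^{d/2}$. This exceeds the boundary budget for $d=1$ and fits within it for $d\ge3$. For $d=2$ the two orders tie, and the answer depends on how fluctuations accumulate across scales.

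Our contributions are the following.

- We prove context bounds at every fixed mask ratio for $d\le2$. They require neither mixing nor stationarity, and they do not depend on the alphabet.
- We construct binary distributions that attain these bounds. For $d\ge3$, our distributions require a context radius proportional to the side of the input.
- We extend the lower bounds to all learners. For $d\ge3$, constant excess loss on $N$ tokens can require $2^{\Omega(\sqrt N)}$ samples at a fixed ratio, while $O(1)$ samples suffice for the loss averaged over ratios.

## 2 Related Work

**Short contexts.** Sharan et al. (2018) prove the $K/r$ bound for sequences and show that it is optimal. Sheriff (2026) obtains two-sided window and sample bounds for stationary sequences whose conditional influences decay exponentially. That class includes hidden Markov models with a Doeblin kernel. Our bounds cover all hidden Markov models. Kumar et al. (2026) relate nonlocal dependence to hardness for local statistical-query learners, whereas our lower bounds place no restriction on the learner.

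**Local denoisers.** Huang et al. (2026) show that decay of a point-to-set correlation suffices for finite-window masked diffusion, and they analyze this correlation on sparse random graphs. We bound the same kind of correlation on grids. Gottwald et al. (2025) localize Gaussian denoisers for log-concave graphical models and leave the general non-log-concave case open. Hu et al. (2025) obtain local denoisers from a finite Markov length and study the noise levels where that length diverges. Our bounds for $d\le2$ hold at those levels too, for the per-token loss. Our ratio-averaged bound uses the area theorem of coding theory (Ashikhmin et al., 2004) and is close in spirit to El Alaoui & Montanari (2021).

**Disorder in low dimensions.** The comparison of $L^{d/2}$ with $L^{d-1}$ is due to Imry & Ma (1975). It was made rigorous for spin systems by Aizenman & Wehr (1990) and quantified by, among others, Dario et al. (2024). Gullans et al. (2021) apply it heuristically to erasures in random local quantum codes.

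The exponent $3/4$ originates in the matching theorem of Leighton & Shor (1989). Ding & Wirth (2023) found the corresponding correlation length in the planar random-field Ising model. Our planar upper bound adapts their strategy of deforming a boundary at many scales, and our planar lower bound uses their lattice-animal estimate. Here there is no Hamiltonian: the disorder is the mask, and the only hypothesis is a bound on mutual information.

## 3 Mathematical Formulation

Logarithms are in base two. We write $S\cup v$ and $S\setminus v$ for adding and removing a single site.

### 3.1 Data and Objectives

A sample is a random field $X=(X_v)_{v\in V}$ on $V=[n]^d$ with a finite alphabet. We extend it by a constant outside $V$. For finite $A\subset\mathbb Z^d$, let $\partial A$ be the set of lattice edges with exactly one endpoint in $A$. The field obeys the **area law** with constant $K$ if

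$$I(X_A;X_{A^c})\le K|\partial A|\qquad\text{for all finite }A\subset\mathbb Z^d .$$

A nearest-neighbor Markov random field with $s$ states has $K\le\log s$, as one sees by conditioning on one endpoint of each boundary edge. By data processing, the same holds when each state is observed through an independent channel. Let $\mathcal P_d(K)$ be the class of *binary* fields, of any side $n$, that obey the area law.

Fix a mask ratio $\rho\in(0,1)$ and put $p=1-\rho$. The visible set $S\subset\mathbb Z^d$ contains each site with probability $p$, independently of the other sites and of $X$. A predictor $q$ has loss

$$\mathcal L_\rho(q)=\frac1{n^d}\sum_{v\in V}\mathbb E\big[-\log q_v(X_v\mid S\setminus v,\,X_{S\setminus v})\big].$$

Its **excess loss** is the difference from the loss of the true conditional distributions. The random-ratio objective is $\int_0^1\mathcal L_\rho\,d\rho$. The autoregressive objective replaces $S\setminus v$ by the predecessors of $v$ in a fixed order.

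### 3.2 Complexity Measures

Let $B_r(v)$ be the $\ell_\infty$ ball of radius $r$. The smallest excess loss of a predictor that reads only $B_r(v)$ is

$$\mathcal E_\rho(r)=\frac1{n^d}\sum_{v\in V}\mathbb E_S\big[H(X_v\mid X_{(S\cap B_r(v))\setminus v})-H(X_v\mid X_{S\setminus v})\big].$$

The **context radius** $r^\star(K,\varepsilon)$ is the least $r$ with $\mathcal E_\rho(r)\le\varepsilon$ throughout $\mathcal P_d(K)$.

A learner receives $m$ independent unmasked fields and outputs an arbitrary predictor. The **sample complexity** $m^\star(K,\varepsilon)$ is the least $m$ for which some learner has expected excess loss at most $\varepsilon$ throughout $\mathcal P_d(K)$. We use the same definitions for the other two objectives.

### 3.3 Excess Loss from an Influence Perspective

Define

$$G(A,S)=I(X_{S\cap A};X_{A^c}),\qquad g_v(S)=I\big(X_v;X_{B_r(v)^c}\mid X_{(S\cap B_r(v))\setminus v}\big),$$

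and let $\Gamma_\rho(r)=n^{-d}\sum_{v\in V}\mathbb E\, g_v(S)$. Up to a factor $\rho$, this is the point-to-set correlation of Huang et al. (2026). For a function $F$ of the visible set, write $D_vF(S)=F(S\cup v)-F(S\setminus v)$.

**Lemma 3.1.** *Under the area law, $\mathcal E_\rho(r)\le\Gamma_\rho(r)$, and the following hold.*

1. *$G(A,S)$ depends on $S$ only through $S\cap A$, and $0\le G(A,S)\le K|\partial A|$.*
2. *$g_v$ is nonnegative, vanishes for $v\notin V$, and does not depend on whether $v\in S$.*
3. *$D_vG(A,S)\ge g_v(S)$ whenever $v\in A\subset B_r(v)$.*

Thus the value of distant context is bounded by an influence of a bounded function of the mask. Property 3 holds for every $A$ and $S$, so we may choose the shape of $A$ after seeing the mask.

## 4 The Cost of a Fixed Mask Ratio

### 4.1 Guarantees for Local Predictors

**Theorem 4.1.** *Let $X$ obey the area law with constant $K$, over any finite alphabet, and let $r\ge2$. For an absolute constant $C$,*

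$$\Gamma_\rho(r)\le\frac{2K}{\sqrt{\rho(1-\rho)\,r}}\quad(d=1),\qquad\qquad\Gamma_\rho(r)\le\frac{CK}{\rho(1-\rho)(\log r)^{3/4}}\quad(d=2).$$

*In every dimension, $\int_0^1\Gamma_\rho(r)\,d\rho\le2^{d+1}dK/r$. This last bound also holds for the autoregressive excess loss at radius $r$.*

For $d=2$, we bend one side of a square of side $L$ at $J\asymp\log r$ scales, with slope $J^{-1/2}$ at each scale. The perimeter stays $O(L)$. Bending toward regions with many visible tokens increases $G$ by about $\Gamma_\rho(r)LJ^{-1/4}$ per scale. The area law limits the total increase to $O(KL)$.

### 4.2 Lower Bounds for Predictors and Learners

Our hard distributions come from codes in which most masked tokens are ambiguous until a short key is revealed.

Let $Q=[L]^d$. A **keyed code** is a subspace $\mathcal C\subset\mathbb F_2^Q\times\mathbb F_2^k$, whose elements are pairs $(x,z)$ of tokens and a key. For a masked set $M\subset Q$, let $\mathcal C(M)$ consist of the pairs with $x$ supported in $M$. Let $u(M)$ be the dimension of the space of keys that occur in $\mathcal C(M)$. We call $v$ **pivotal** for $M$ if $u(M\cup v)>u(M\setminus v)$.

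**Lemma 4.2.** *Fix $d$ and $\rho$. For a constant $C=C(d,\rho)$, put*

$$K_L=C\sqrt L\ \ (d=1),\qquad K_L=C(\log L)^{3/4}\ \ (d=2),\qquad K_L=C\ \ (d\ge3).$$

*Along a sequence $L\to\infty$ with bounded consecutive ratios, there are keyed codes with $k\le K_LL^{d-1}$ and the following properties.*

- *(a) If $(X,Z)$ is uniform on $\mathcal C$, then $I(X_A;X_{A^c},Z)\le K_L|\partial A|$ for all finite $A$.*
- *(b) With probability at least $3/4$, a uniform $v\in Q$ is pivotal for $M=Q\setminus S$ and, if $d=1$, also $|\mathcal C(M\cup v)|\le2^k$.*

We write a random hash of the key in a separate part of the grid. For $d=1$ we hash the whole codeword. The Bayes predictor uses the hash to resolve the ambiguity. A local predictor cannot see it, and a learner cannot interpret it without many samples.

**Theorem 4.3.** *Fix $d$ and $\rho$. There is $c>0$ such that the following hold for all $K\ge1$ and all large $L$ in Lemma 4.2, with $\varepsilon_L=c\min\{1,K/K_L\}$.*

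- *(a) Some field in $\mathcal P_d(K)$ of side $2L$ has $\mathcal E_\rho(r)\ge\varepsilon_L$ for all $r\le L/(16d)$.*
- *(b) Every learner with $\log m\le cL^{\max\{1,d/2\}}$ has expected excess loss at least $\varepsilon_L$ on some field in $\mathcal P_d(K)$ of side $2L$.*

Combining the upper and lower bounds gives our main result.

**Theorem 4.4.** *Fix $d\ge1$ and $\rho\in(0,1)$. There is $\varepsilon_0>0$ such that Table 1 holds for all $K\ge1$ and $0<\varepsilon\le\varepsilon_0$. The implied constants depend only on $d$ and $\rho$.*

### 4.3 Discussion

The hard distributions are tuned to $\rho$, and this is unavoidable. By Theorem 4.1, for any one distribution the ratios with $\mathcal E_\rho(r)>\varepsilon$ have measure $O(K/(r\varepsilon))$. Averaging over the ratio makes these exceptional ratios negligible, although it does not improve prediction at them. For $d\le2$, a large enough radius handles any prescribed ratio uniformly over distributions. For $d\ge3$, no radius does.

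Our guarantees concern average loss per token, which is weaker than accuracy of the joint distribution in total variation. The lower bounds are for the area-law class. For $d\ge2$, we do not claim that they are attained by nearest-neighbor Markov random fields.

## 5 Applications

### 5.1 Hidden Markov Models

For next-token prediction in an $s$-state hidden Markov model, a window of length $(\log s)/\varepsilon$ suffices (Sharan et al., 2018). At a fixed mask ratio, the dependence on $\log s$ becomes quadratic.

**Corollary 5.1.** *Fix $\rho$. For every hidden Markov model with $s$ states, radius $O((\log s)^2/\varepsilon^2)$ gives excess loss at most $\varepsilon$. For all large $s$, some binary model with at most $s$ states needs radius $\Omega((\log s)^2)$ to bring the excess loss below a positive constant.*

### 5.2 Gaussian Denoising

For binary data, the magnitude of a noisy observation is independent of the data and can play the role of the mask.

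**Corollary 5.2.** *Let $X\in\{\pm1\}^V$ obey the area law with constant $K$. Fix $\gamma>0$, and let $Y$ be $\sqrt\gamma X$ plus independent standard Gaussian noise. For $r\ge2$,*

$$\frac1{n^d}\sum_{v\in V}\mathbb E\big(\mathbb E[X_v\mid Y]-\mathbb E[X_v\mid Y_{B_r(v)}]\big)^2\le C_\gamma K\cdot\begin{cases}r^{-1/2},&d=1,\\(\log r)^{-3/4},&d=2.\end{cases}$$

This covers every nearest-neighbor Ising model on the square grid with $K=1$, uniformly over its couplings, external fields and temperature.

## 6 Conclusion

We determined the context and sample complexity of masked prediction under a mutual-information area law, up to the constants in Table 1. At a fixed mask ratio, the required radius is quadratic for sequences, exponential for images, and unbounded from three dimensions on. Local frequency tables attain the stated sample complexities, so unrestricted architectures do not improve these worst-case orders.

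## Appendix A Proofs

### A.1 Proof of Lemma 3.1

Property 1 follows from data processing, and property 2 from the definition. For $v\in A$, the chain rule gives

$$D_vG(A,S)=H(X_v\mid X_{(S\cap A)\setminus v})-H(X_v\mid X_{(S\cup A^c)\setminus v}).$$

Enlarging $A$ decreases the first entropy and increases the second. At $A=B_r(v)$ the difference equals $g_v(S)$, which proves property 3. The second entropy is at most $H(X_v\mid X_{S\setminus v})$, so $\mathcal E_\rho(r)\le\Gamma_\rho(r)$. ∎

Taking $A=\{v\}$ in properties 1 and 3 also gives

$$0\le g_v\le2dK.\tag{1}$$

### A.2 Proof of Theorem 4.1

We begin with a lemma that measures the gain from adapting binary choices to the mask. For a finite set $T\ni v$, define

$$\xi_{T,v}(S)=\frac{\big|\,|(S\cap T)\setminus v|-p|T|\,\big|}{\sqrt{|T|}}.$$

**Lemma A.1.** *Let $T_1,\dots,T_s$ be disjoint nonempty finite sets. Let $F(\sigma,S)$, for $\sigma\in\{\pm1\}^s$, depend on finitely many sites. Suppose that for $v\in T_i$ we have $D_vF(\sigma,S)\ge g_v(S)$ when $\sigma_i=1$, and $D_vF(\sigma,S)=0$ when $\sigma_i=-1$. Then, for uniform $\sigma$ independent of $S$,*

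$$\mathbb E\max_{\sigma'} F(\sigma',S)-\mathbb E F(\sigma,S)\ge\frac{p(1-p)}4\sum_{i=1}^s\sum_{v\in T_i}\mathbb E\,\frac{g_v}{\sqrt{|T_i|}\,(1+\xi_{T_i,v})}.$$

*Proof.* For a set $T$ of size $t$, put $w(a)=1/(\sqrt t+|a-pt|)$ and

$$\chi_T(S)=\sum_{v\in T}(\mathbf 1_{v\in S}-p)\,w(|(S\cap T)\setminus v|).$$

With $a=|S\cap T|$, this equals

$$(a-pt)\,w(a)+(1-p)\,a\,\big(w(a-1)-w(a)\big).$$

Since $|w(a-1)-w(a)|\le1/t$, we have $|\chi_T|\le2$. Averaging over $\mathbf 1_{v\in S}$ in each summand shows that, for any bounded $\Delta$,

$$\mathbb E[\chi_T\Delta]=p(1-p)\sum_{v\in T}\mathbb E\,\frac{D_v\Delta}{\sqrt t\,(1+\xi_{T,v})}.\tag{2}$$

Given $S$, draw independent signs with $\Pr(\hat\sigma_i=1\mid S)=\frac12+\frac14\chi_{T_i}(S)$. Replace the uniform signs $\sigma_i$ by $\hat\sigma_i$ one at a time. The $i$-th replacement changes the expectation of $F$ by $\frac14\mathbb E[\chi_{T_i}\Delta_i]$, where $\Delta_i=F|_{\sigma_i=1}-F|_{\sigma_i=-1}$.

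The other signs and $S\setminus T_i$ are jointly independent of $S\cap T_i$. We may therefore condition on them and apply (2), with $D_v\Delta_i\ge g_v$ for $v\in T_i$. Summing over $i$ and using $\max_{\sigma'}F(\sigma',S)\ge F(\hat\sigma,S)$ proves the lemma. ∎

We now prove the theorem. If $n\le r$, all quantities vanish, so assume $n>r$. The bounds on $\Gamma_\rho$ use only properties 1–3 of Lemma 3.1.

**Random ratio and autoregression.** Cover $V$ by at most $(2n/r)^d$ disjoint cubes $A$ of side $r$. For each cube,

$$\frac{d}{dp}\mathbb E\,G(A,S)=\sum_{v\in A}\mathbb E\, D_vG(A,S)\ge\sum_{v\in A}\mathbb E\, g_v .$$

The integral over $p\in[0,1]$ is at most $K|\partial A|=2dKr^{d-1}$. Summing over the cubes gives the bound.

For autoregression, let $A_{<v}$ be the predecessors of $v$ in its cube. The excess loss at $v$ is at most $I(X_v;X_{A^c}\mid X_{A_{<v}})$. These terms sum to $I(X_A;X_{A^c})$, so the same bound follows.

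**Dimension one.** For an interval $A$ of length $r$, the variable $G(A,S)$ lies in $[0,2K]$ and has standard deviation at most $K$. Hence

$$p(1-p)\sum_{v\in A}\mathbb E\, g_v\le\operatorname{Cov}\big(G(A,S),|S\cap A|\big)\le K\sqrt{p(1-p)r}.$$

Summing over at most $2n/r$ intervals gives the bound.

**Dimension two.** For $r<128$, use (1). Otherwise, let $J\ge1$ be the largest power of $4$ such that $L=4^{2J+1}$ satisfies $2L\le r$. Then $J\ge(\log r)/19$. Put $\theta=J^{-1/2}$ and $L_j=4^{-j}L$.

*Step 1: regions with a short boundary.* For $0\le j<J$, let $\mathcal D_j$ be the partition of $[0,L)$ into intervals of length $L_j$. Let $\Lambda_I(x)=\operatorname{dist}(x,\mathbb R\setminus I)$. For signs $\sigma=(\sigma_I)$, define

$$\psi_\sigma=\theta\sum_{j<J}\sum_{I\in\mathcal D_j}\sigma_I\Lambda_I,\qquad A_\sigma=\{(x,y)\in\mathbb Z^2:\ 0\le x<L,\ -L\le y\le\psi_\sigma(x)\}.$$

Since $|\psi_\sigma|\le2L/3$, each $A_\sigma$ lies in $R=[0,L)\times[-L,L)$, which has $\ell_\infty$ diameter at most $r$.

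The derivatives $\Lambda_I'$ are distinct Haar functions and are therefore orthogonal. Thus $\int(\psi_\sigma')^2=J\theta^2L=L$, and Cauchy–Schwarz gives $\int|\psi_\sigma'|\le L$. The boundary of $A_\sigma$ has $2L$ vertical edges, at most $4L$ edges on its left and right sides, and at most $L+\int|\psi_\sigma'|$ other edges. So $|\partial A_\sigma|\le8L$ for every $\sigma$.

*Step 2: each sign controls a set of sites.* Let $\psi_{<j}$ be the contribution of the levels below $j$. For $I=[a,a+L_j)\in\mathcal D_j$, define

$$T_I=\Big\{(x,y)\in\mathbb Z^2:\ a+\tfrac{L_j}4\le x<a+\tfrac{3L_j}4,\quad\psi_{<j}(x)<y\le\psi_{<j}(x)+\tfrac{\theta L_j}{16}\Big\}.$$

The height $\theta L_j/16$ is a positive integer, so $|T_I|=\theta L_j^2/32$. The sets at level $j$ are disjoint and depend only on the signs of earlier levels.

On the columns of $T_I$ we have $\theta\Lambda_I\ge\theta L_j/4$, while all later levels together contribute at most $\theta L_j/6$ in absolute value. Therefore, whatever the later signs are, $T_I\subset A_\sigma$ if $\sigma_I=1$, and $T_I\cap A_\sigma=\emptyset$ if $\sigma_I=-1$.

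*Step 3: adding the gains.* Fix a shift $z\in\mathbb Z^2$. For $-1\le j<J$, let $F_j$ be the maximum of $G(A_\sigma+z,S)$ over the signs of the levels greater than $j$.

Fix $j\ge0$ and the signs of the levels below $j$. If $v\in T_I+z$ and $\sigma_I=1$, then adding $v$ to $S$ increases every term of this maximum by at least $g_v$. If $\sigma_I=-1$, it changes none of them. So Lemma A.1 applies to $F_j$ as a function of the level-$j$ signs, and its maximum over these signs is $F_{j-1}$.

Average over uniform earlier signs, independent of $S$, and sum over $j$. The sum telescopes. Since $F_{-1}\le8KL$ and $F_{J-1}\ge0$,

$$8KL\ge\frac{p(1-p)}4\sum_{j<J}\sum_{I\in\mathcal D_j}\mathbb E_\sigma\sum_{v\in T_I+z}\mathbb E_S\,\frac{g_v}{\sqrt{|T_I|}\,(1+\xi_{T_I+z,v})}.\tag{3}$$

Now sum (3) over the at most $3n^2$ shifts for which $R+z$ meets $V$. For $v\in V$, define a random set $T\ni v$, independent of $S$, as follows. Choose $j$, then $I\in\mathcal D_j$, then $\sigma$, then $v'\in T_I$, each uniformly, and let $T=T_I+v-v'$. Put $\bar\xi_v(S)=\mathbb E_T\,\xi_{T,v}(S)$.

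At every level, $\sum_{I\in\mathcal D_j}\sqrt{|T_I|}=L\sqrt{\theta/32}$. Also $J\sqrt\theta=J^{3/4}$. Jensen's inequality therefore gives

$$24Kn^2\ge\frac{p(1-p)J^{3/4}}{4\sqrt{32}}\sum_{v\in V}\mathbb E\,\frac{g_v}{1+\bar\xi_v}.\tag{4}$$

*Step 4: removing the weights.* The binomial variance gives $\mathbb E\bar\xi_v\le3/2$. Changing the visibility of a site $w$ changes $\bar\xi_v$ by at most $c_w=\mathbb E_T[\mathbf 1_{w\in T}|T|^{-1/2}]$. Let $T,T'$ be independent copies, with levels $j,j'$. By the Efron–Stein inequality,

$$\operatorname{Var}\bar\xi_v\le\frac14\sum_wc_w^2=\frac14\,\mathbb E\frac{|T\cap T'|}{\sqrt{|T||T'|}}\le\frac14\,\mathbb E\,4^{-|j-j'|}\le\frac1J.$$

Hence $\Pr(\bar\xi_v>3)\le1/J$. Together with (1), this gives

$$\mathbb E\,\frac{g_v}{1+\bar\xi_v}\ge\frac14\Big(\mathbb E\, g_v-\frac{4K}J\Big).$$

Substituting into (4), we obtain

$$\Gamma_\rho(r)\le\frac{4K}J+\frac{384\sqrt{32}\,K}{p(1-p)J^{3/4}}.\qquad∎$$

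### A.3 Proof of Lemma 4.2

We first record three facts.

**Lemma A.2.** *The function $u$ is nondecreasing and changes by at most one when a site is added. A site $v$ is pivotal for $M$ if and only if some element of $\mathcal C(M\cup v)$ has $x_v=1$ and no such element has key zero.*

*Proof.* The space $\mathcal C(M\setminus v)$ is the kernel of $x_v$ on $\mathcal C(M\cup v)$, so its codimension is at most one. Suppose $(x,z)\in\mathcal C(M\cup v)$ has $x_v=1$. The key space fails to grow exactly when $z$ is also the key of an element of $\mathcal C(M\setminus v)$. By subtraction, this is equivalent to the existence of an element with $x_v=1$ and key zero. ∎

**Lemma A.3 (standard isoperimetry).** *Let $R$ be a box with sides at most $s$, and let $\partial_RA$ be the edges of $\partial A$ inside $R$. Then $\min\{|A\cap R|,|R\setminus A|\}\le2s|\partial_RA|$.*

*Proof.* Join each ordered pair of sites in $R$ by correcting one coordinate at a time, in a fixed order. Each edge lies on at most $s|R|$ of these paths. Hence $|A\cap R|\,|R\setminus A|\le s|R||\partial_RA|$, and the larger factor on the left is at least $|R|/2$. ∎

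**Lemma A.4 (Ding & Wirth, 2023, Proposition 2.2 and equation (11), following Talagrand, 2014).** *Let $(h_c)$ be independent standard Gaussians and let $\ell\ge2$. Then*

$$\mathbb E\max_{\mathcal A}\frac{|\sum_{c\in\mathcal A}h_c|}{|\partial\mathcal A|}\le C(\log\ell)^{3/4},$$

*where the maximum is over nonempty connected $\mathcal A\subset[\ell]^2$.*

Distinct components of a set have disjoint edge boundaries, so this bound also holds over all nonempty $\mathcal A$.

In proving (a) we may assume $A\subset Q$. Indeed, intersecting with $Q$ does not increase the number of segments of $A$ on any axis-parallel line, so it does not increase $|\partial A|$.

#### Dimensions one and two

*Construction.* Let $\omega=\sqrt\ell$ if $d=1$, and $\omega=(\log\ell)^{3/4}$ if $d=2$. Let $b$ be the least even integer such that $\beta=b^d$ satisfies $\sqrt\beta\ge C_1\omega$, where $C_1$ is a large constant. Put $L=b\ell$. Then $b=\Theta(\sqrt L)$ for $d=1$ and $b=\Theta((\log L)^{3/4})$ for $d=2$. In both cases $\beta/\log\ell\to\infty$.

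Divide $Q$ into cells of side $b$, indexed by $c\in[\ell]^d$. Put $\beta$ hidden bits on each lattice edge with an endpoint in $[\ell]^d$. Cell $c$ imposes $d\beta+t_c$ independent, uniformly random parity checks on its tokens and the bits of its $2d$ edges, where

$$t_c=\lfloor\rho\beta c_1\rfloor-\lfloor\rho\beta(c_1-1)\rfloor.$$

The key consists of the bits on the edges leaving $[\ell]^d$, so $k=2dbL^{d-1}$. Let $\mathcal C$ be the set of token–key pairs that extend to a solution of all checks.

*Proof of (a).* Let $\mathcal A$ be the set of cells more than half filled by $A$, and let $A'$ be their union. The uniform law on solutions factors over cells. Given the hidden bits on $\partial\mathcal A$, the tokens in $A'$ are therefore independent of the other tokens and the key. Moving one binary token across a partition changes the mutual information by at most one. Hence

$$I(X_A;X_{A^c},Z)\le\beta|\partial\mathcal A|+|A\triangle A'|.$$

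Lemma A.3 in each cell gives $|A\triangle A'|\le2b|\partial A|$. For an edge of $\partial\mathcal A$, let $R$ be the union of its two cells, extending the tiling beyond $Q$ if necessary. Lemma A.3 gives $\beta/2\le4b|\partial_RA|$. Each edge of $\partial A$ lies in at most $2d$ such boxes. The mutual information is thus at most $(16d+2)b|\partial A|$, for every choice of checks.

*Proof of (b).* For a set of cells $\mathcal A$, let $M_{\mathcal A}$ be the masked sites in these cells, and let $t(\mathcal A)=\sum_{c\in\mathcal A}t_c$. Call $M$ *balanced* if

$$\big|\,|M_{\mathcal A}|-t(\mathcal A)\,\big|\le\tfrac14\beta|\partial\mathcal A|\qquad\text{for all nonempty }\mathcal A\subset[\ell]^d.$$

Let $\eta_w=\mathbf 1_{w\in M}-\rho$. Define the seminorm $\|\eta\|$ as the maximum over $\mathcal A$ of the absolute value of the sum of $\eta$ on the cells of $\mathcal A$, divided by $|\partial\mathcal A|$. We claim that $\mathbb E\|\eta\|\le C\sqrt\beta\,\omega$.

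For $d=1$, $\|\eta\|$ is at most the largest absolute partial sum, and Doob's inequality proves the claim. For $d=2$, symmetrization and the contraction principle bound $\mathbb E\|\eta\|$ by a constant times the same expectation for standard Gaussian entries. The cell sums are then independent Gaussians of variance $\beta$, and Lemma A.4 applies.

The numbers $t_c$ telescope along segments in the first direction, so $|t(\mathcal A)-\rho\beta|\mathcal A||\le|\partial\mathcal A|/2$. Consequently, both $M\cup v$ and $M\setminus v$ are balanced whenever $\|\eta\|+1\le\beta/4$. By Markov's inequality, this has probability at least $7/8$ if $C_1$ is large.

Fix such $M$ and $v$. There are $d|\mathcal A|-|\partial\mathcal A|/2$ edges with both endpoints in $\mathcal A$, and $d|\mathcal A|+|\partial\mathcal A|/2$ edges with at least one. We bound two failure probabilities over the random checks.

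First, consider a nonzero assignment with key zero and tokens supported in $M\cup v$. Let $\mathcal A$ be the set of cells that see a nonzero bit. Every edge carrying a nonzero bit has both endpoints in $\mathcal A$. Each check in $\mathcal A$ is satisfied independently with probability $1/2$. The expected number of such solutions with a given $\mathcal A$ is therefore at most

$$2^{|(M\cup v)_{\mathcal A}|+\beta(d|\mathcal A|-|\partial\mathcal A|/2)}\cdot2^{-d\beta|\mathcal A|-t(\mathcal A)}\le2^{-\beta|\partial\mathcal A|/4}.$$

Second, restrict the checks to the tokens in $M\setminus v$ and all hidden bits. Consider a nonempty sum of checks, and let $\mathcal A$ be the set of cells that contribute to it. This sum is uniform on the variables incident to $\mathcal A$. The expected number of vanishing sums with a given $\mathcal A$ is at most

$$2^{d\beta|\mathcal A|+t(\mathcal A)}\cdot2^{-|(M\setminus v)_{\mathcal A}|-\beta(d|\mathcal A|+|\partial\mathcal A|/2)}\le2^{-\beta|\partial\mathcal A|/4}.$$

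A finite set is determined by its boundary, and there are at most $2d\ell^d$ relevant edges. So, for large $\ell$, the total failure probability is at most

$$2\sum_{s\ge1}\big(2d\ell^d\,2^{-\beta/4}\big)^s\le\tfrac18.$$

Suppose neither failure occurs. By the first bound, the key is injective on $\mathcal C(M\cup v)$, so $|\mathcal C(M\cup v)|\le2^k$. By the second, the restricted checks have full row rank. We can thus prescribe $x_v=1$ and $x=0$ outside $M\cup v$, and solve for the remaining bits. By Lemma A.2, $v$ is pivotal. Averaging shows that some fixed choice of checks satisfies (b).

#### Dimensions three and higher

*Construction.* We build a code on a cube of side $2^j$ recursively. At level zero, take $\{(x,x):x\in\mathbb F_2\}$, with $k_0=1$. Its single site is always pivotal. For $j\ge1$, put

$$N_j=2^{dj},\qquad\Delta_j=1+\big\lceil\sqrt{(j+2)N_j}\,\big\rceil,\qquad k_j=5\Delta_j.$$

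Place a copy of the previous code on each of the $2^d$ children of the cube, and let $z'$ be the concatenation of their keys. Let $U(M)$ be the sum of their functions $u$. Put $\mu=\mathbb EU(M)$ and $a=\max\{0,\lfloor\mu\rfloor-2\Delta_j\}$.

Draw independent uniform binary matrices $P$ and $P'$ with $a$ and $k_j$ rows. The new code imposes $Pz'=0$ and has key $P'z'$.

*Proof of (b).* By Lemma A.2 and McDiarmid's inequality, $|U(M)-\mu|\le\Delta_j-1$ except with probability $2e^{-2(j+2)}$. Suppose this holds and $v$ is pivotal in its child.

Let $E_-\subset E_+$ be the spaces of concatenated keys for $M\setminus v$ and $M\cup v$. Their dimensions differ by one and lie in $[\mu-\Delta_j,\mu+\Delta_j]$. Union bounds over nonzero vectors give two estimates.

- The map $P$ fails to be surjective on $E_-$ with probability at most $2^{a-\dim E_-}\le2^{-\Delta_j}$ if $a>0$. It cannot fail if $a=0$.
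- The map $(P,P')$ fails to be injective on $E_+$ with probability at most $2^{\dim E_+-a-k_j}\le2^{-\Delta_j}$.

Otherwise, the new key spaces $P'(E_\pm\cap\ker P)$ have dimensions $\dim E_\pm-a$, and $v$ remains pivotal. At each level, fix matrices that do at least as well as the average over $M$ and uniform $v$. Since $\Delta_j\ge j+5$, the total probability lost over all levels is at most

$$\sum_{j\ge1}\big(2e^{-2(j+2)}+2^{1-\Delta_j}\big)<\tfrac14.$$

*Proof of (a).* Color a dyadic cube red if more than half of it lies in $A$, and blue otherwise. Give $Q$ a parent cube of side $2L$, which is blue because $A\subset Q$. Label the tree edge from each cube to its parent by that cube's key.

The labels are uniform subject to constraints that each involve the edges at a single node. Given the labels of the red–blue edges, $X_A$ is therefore independent of $(X_{A^c},Z)$. So their mutual information is at most the total length of those labels.

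If a level-$j$ cube and its parent $R$ have different colors, then $A\cap R$ and $R\setminus A$ both have at least $N_j/2$ sites. Lemma A.3 gives $|\partial_RA|\ge2^{(d-1)j}/8$. The parents at one level are disjoint and have $2^d$ children each. Therefore

$$I(X_A;X_{A^c},Z)\le2^{d+3}|\partial A|\sum_{j\ge0}k_j2^{-(d-1)j}.$$

The summands are $O(\sqrt{j+2}\;2^{-(d/2-1)j})$, so the series converges for $d\ge3$. The same estimate gives $k\le CL^{d-1}$. ∎

### A.4 Proof of Theorem 4.3

**Construction.** Let $(X,Z)$ be uniform on a code from Lemma 4.2. Define the *secret* $W=(X,Z)$ if $d=1$, and $W=Z$ if $d\ge2$. For a function $f$ from secrets to $\{0,1\}^{k+3}$, let $Y=(1,f(W))$.

The grid $[2L]^d$ contains $Q$ and a disjoint cube $Q'$ of side $L$. Write $X$ on $Q$. Split $Q'$ into $L^{d-1}$ parallel segments, and distribute the bits of $Y$ among them, with at most $t=\lceil(k+4)/L^{d-1}\rceil\le K_L+5$ bits per segment. Write each bit $\lfloor L/t\rfloor$ times on its segment. Set all other sites to zero.

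Finally, put $K'=3K_L+9$ and $\lambda=\min\{1,K/(2K')\}$. Multiply the whole field by an independent bit $\tau$ with $\Pr(\tau=1)=\lambda$. Call the resulting law $P_f$.

**The area law.** Fix a nonempty finite $A$, and let $Y_A$ be the bits of $Y$ written in $A$. Given $\tau=1$, the mutual information between $A$ and its complement is at most

$$H(Y_A)+I(X_A;X_{A^c},Y).$$

Every axis-parallel line that meets $A$ contains an edge of $\partial A$, so $H(Y_A)\le t|\partial A|$. For $d\ge2$, $Y$ is a function of $Z$, and the second term is at most $K_L|\partial A|$. For $d=1$, it is at most $K_L|\partial A|+k+4$. In both cases the sum is at most $K'|\partial A|$.

Removing the conditioning on $\tau$ gives the bound $H(\tau)+\lambda K'|\partial A|$. This is at most $K|\partial A|$, because $K\ge1$ and $|\partial A|\ge2$. Hence $P_f\in\mathcal P_d(K)$ for every $f$.

**Good sites and masks.** Let $r=\lfloor L/(16d)\rfloor$. Call $(v,S)$ *good* if the event in Lemma 4.2(b) holds, $B_r(v)\subset Q$, and every bit of $Y$ has a visible copy.

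For uniform $v\in Q$, the second condition fails with probability at most $1/8$. The third fails with probability at most $(k+4)\rho^{\lfloor L/t\rfloor}$, which is below $1/8$ for large $L$. So a pair is good with probability at least $1/2$.

Fix a good pair, write $O=X_{(S\cap Q)\setminus v}$, and choose $f$ uniformly at random. By Lemma A.2,

$$H(X_v\mid O)=1,\qquad H(X_v\mid O,W)=0.\tag{5}$$

**The Bayes predictor.** The visible tokens reveal $\tau$, and they reveal $f(W)$ if $\tau=1$. At most $2^k$ secrets are consistent with $O$. The probability that one of the false ones has the same hash as $W$ is at most $1/8$. Otherwise $W$, and hence $X_v$, is determined. The Bayes loss at $(v,S)$, averaged over $f$, is therefore at most $\lambda/8$.

**Local predictors.** The window lies in $Q$. By (5), the loss is at least $\lambda$, even if $\tau$ is revealed.

**Learners.** Suppose $m\le2^{H(W)-5}$. Reveal to the learner the test bit $\tau$ and the variables $\mathcal T=(\tau_i,X_i,Z_i,Y_i)_{i\le m}$ underlying its training samples. Condition on $\tau=1$. The test codeword is independent of $\mathcal T$, so $H(X_v\mid O,\mathcal T)=1$.

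Let $E$ be the event that $W$ equals a training secret. Since $W$ is uniform on a subspace, $\Pr(E)\le1/32$. Revealing $\mathbf 1_E$ lowers the entropy by at most $h(1/32)$, where $h$ is the binary entropy. On $E^c$, the value $f(W)$ is uniform and independent of $(X,Z,\mathcal T)$. So revealing $Y$ next lowers the entropy by at most $\Pr(E)$.

Expected log-loss is at least conditional entropy. The learner's loss, averaged over $f$, is thus at least

$$\lambda\big(1-h(1/32)-1/32\big)\ge3\lambda/4.$$

**The entropy of the secret.** Since $0\le u\le H(Z)$, Lemma 4.2(b) gives

$$\tfrac34\rho(1-\rho)L^d\le\operatorname{Cov}(u(M),|M|)\le\tfrac12H(Z)\sqrt{\rho(1-\rho)L^d}.$$

Hence $H(W)=\Omega(L^{d/2})$. For $d=1$, the chain rule gives the stronger bound

$$H(W)\ge H(X)\ge\mathbb E\sum_{v\in S\cap Q}H(X_v\mid X_{(S\cap Q)\setminus v})\ge\tfrac34pL.$$

So the hypothesis of (b) implies $m\le2^{H(W)-5}$ when $c$ is small and $L$ is large.

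**Conclusion.** In both cases, the excess loss averaged over $f$ is at least $\lambda/2$ on good pairs. It is nonnegative on all other pairs. Since $Q$ is a fraction $2^{-d}$ of the grid, some $f$ has excess loss at least $2^{-d-2}\lambda$. This proves (b), and it proves (a) because $\mathcal E_\rho(r)$ is nonincreasing in $r$. ∎

### A.5 Proof of Theorem 4.4

**Upper bounds.** The bounds on $r^\star$ follow from Theorem 4.1. For $m^\star$, take $r=r^\star(K,\varepsilon/2)$. For each $v$ and each $B\subset B_r(v)\setminus v$, estimate the law of $X_v$ given $X_B$ by empirical counts with add-one smoothing.

We use the inequality $\mathbb E[1/(1+\operatorname{Bin}(t,\pi))]\le1/((t+1)\pi)$ twice. Suppose a context occurs $t$ times, with outcome counts $t_0,t_1$ and true conditional probabilities $\pi_0,\pi_1$. By Jensen's inequality, its expected KL error is at most

$$\log\sum_{a\in\{0,1\}}\pi_a^2\,\mathbb E\frac{t+2}{t_a+1}\le\log\frac{t+2}{t+1}\le\frac{\log e}{t+1}.$$

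Averaging over $t$ and weighting by the probability of the context gives at most $(\log e)/(m+1)$ per context. For each $B$ there are at most $2^{(2r+1)^d}$ contexts. So $m=\lceil2^{(2r+1)^d+2}/\varepsilon\rceil$ samples make the estimation error at most $\varepsilon/2$. Since $1/\varepsilon\le\kappa$, this gives all the sample upper bounds.

**Lower bounds.** Take $\varepsilon_0<c$, with $c$ from Theorem 4.3. Then $\varepsilon_L>\varepsilon$ whenever $K_L<c\kappa$.

For $d\le2$, choose the largest such $L$ in the sequence of Lemma 4.2. It exists and is large if $\varepsilon_0$ is small, because $\kappa\ge1/\varepsilon_0$. We get $L=\Theta(\kappa^2)$ for $d=1$, and $\log L=\Theta(\kappa^{4/3})$ for $d=2$. Theorem 4.3 gives $r^\star>L/(16d)$ and $\log m^\star>cL$.

For $d\ge3$, $K_L$ is constant. Every large $L$ is then allowed once $\varepsilon_0$ is small, so $r^\star=m^\star=\infty$. ∎

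### A.6 Proof of Corollary 5.1

The upper bound is Theorem 4.1 with $K=\log s$.

For the lower bound, use the one-dimensional construction of Section A.4 with $\lambda=1$ and $W=Z$. The bounds for the Bayes and local predictors are unchanged. For some $f$, the excess loss is therefore at least $1/8$ at every radius up to $L/16$.

This field is a hidden Markov model. Its state records the position and the key $Z$. Inside $Q$, it also records the tokens and edge bits of the current cell. These states form a Markov chain because, given $Z$, the law of the solution factors over consecutive cells. There are $2^{O(\sqrt L)}$ states, so we may take $L=\Theta((\log s)^2)$. ∎

### A.7 Proof of Corollary 5.2

We may assume $n>r$. Set $X_v=1$ outside $V$ and add noise at every site. The magnitudes $|Y_v|$ are i.i.d. and independent of $X$. Given $|Y_v|$, the sign of $Y_v$ is the output of a binary symmetric channel with crossover probability $(1-t_v)/2$, where $t_v=\tanh(\sqrt\gamma|Y_v|)$.

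Let $S$ be the set of sites whose magnitude exceeds its median, so that $p=1/2$. Define $G(A,S)$ as $I(Y_A;X_{A^c})$ computed conditionally on the value of $S$. By data processing, it satisfies property 1 of Lemma 3.1.

Let $\Phi_+(\mu)$ and $\Phi_-(\mu)$ be the mutual information between a sign of mean $\mu$ and its noisy observation, given $v\in S$ and $v\notin S$ respectively. Their second derivatives are the corresponding conditional means of $-(\log e)\,t_v^2/(1-t_v^2\mu^2)$. The map $y\mapsto y/(1-y\mu^2)$ has derivative at least one, and $t_v$ is always larger on $\{v\in S\}$ than off it. So $\Phi=\Phi_+-\Phi_-$ satisfies

$$\Phi''\le-c_\gamma,\qquad c_\gamma=\mathbb E[t_v^2\mid v\in S]-\mathbb E[t_v^2\mid v\notin S]>0.$$

For $v\in A$, the chain rule gives

$$D_vG(A,S)=\mathbb E\Big[\Phi\big(\mathbb E[X_v\mid Y_{A\setminus v}]\big)-\Phi\big(\mathbb E[X_v\mid Y_{A\setminus v},X_{A^c}]\big)\,\Big|\,S\Big].$$

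Conditioning on $S$ does not change these posterior means, because the magnitudes at unobserved sites are independent of $X$ and of the observations. Define

$$\mu_{\rm loc}=\mathbb E[X_v\mid Y_{B_r(v)\setminus v}],\qquad\mu_{\rm all}=\mathbb E[X_v\mid Y_{V\setminus v}],\qquad g_v=\mathbb E[\Phi(\mu_{\rm loc})-\Phi(\mu_{\rm all})\mid S].$$

Given $X_{A^c}$, the observations $Y_{A^c}$ carry no further information. Conditional Jensen's inequality therefore gives properties 2 and 3 of Lemma 3.1. Strong concavity gives

$$\mathbb E\, g_v\ge\tfrac12c_\gamma\,\mathbb E(\mu_{\rm all}-\mu_{\rm loc})^2.$$

Section A.2 now bounds the site average of $\mathbb E\, g_v$ at the stated rates.

Finally, observing $Y_v$ updates a prior mean $\mu$ to $(\mu+t)/(1+\mu t)$, where $t=\tanh(\sqrt\gamma Y_v)$. This map has Lipschitz constant at most $e^{2\sqrt\gamma|Y_v|}$ in $\mu$. Since $|Y_v|$ is independent of the other observations, the mean squared difference grows by at most the finite factor $\mathbb E\,e^{4\sqrt\gamma|Y_v|}$. ∎
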